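# Depth in one hidden layer: exact simulation and barriers to learning for restricted quantum Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of bounded-degree Boltzmann machine can be learned in polynomial time at every constant temperature: classical restricted machines, and quantum machines without hidden units. We study their simplest combination, a restricted machine with visible qubits and classical hidden units. We prove that it reproduces exactly the visible distribution of any classical Boltzmann machine, of any depth, with linear overhead and with hidden units of degree at most two. The construction uses auxiliary visible qubits, which are left exactly maximally mixed and independent of the data. We then consider such machines with $N$ visible qubits on a two-dimensional lattice, at a sufficiently low constant temperature. If learning parity with noise requires quantum time $2^{n^{\alpha}}$ for some $\alpha>1/2$, then properly learning these machines from polynomially many copies requires worst-case time $2^{N^{\alpha-o(1)}}$. Unconditionally, learning them from expectation values of inverse-polynomial accuracy requires $2^{N/\operatorname{polylog}N}$ queries. If quantum-secure pseudorandom generators exist, their visible state can be far from maximally mixed and yet computationally indistinguishable from it. Finally, they fit in relative entropy a classical distribution for which classical restricted machines and fully visible quantum machines need total weight $2^{N/\operatorname{polylog}N}$.

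## 1 Introduction

### 1.1 Background and motivation

A Boltzmann machine models data by the marginal of a thermal state on its visible units. It is called restricted if every interaction joins a visible unit to a hidden unit. Classically, this restriction is a trade. The hidden units become independent given the visible ones, which is the basis of contrastive divergence [Hin02]. At bounded degree and bounded weights, the visible distribution is a Markov random field of bounded order, and it can be learned in polynomial time [KM17, BKM19]. In exchange, restricted machines are much less expressive than deep ones [MCPZ13, GD17, RD26].

Quantum Boltzmann machines allow non-commuting interactions [AAR+18, KW17]. Without hidden units, their learning theory is well developed. The relative-entropy objective is convex [CB24], and bounded-degree Hamiltonians with known interaction terms can be learned in polynomial time at every constant temperature [BLMT24].

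Less is known when there are hidden units. Wiebe and Wossnig [WW19] proposed restricted machines with quantum visible units and commuting hidden units. Wilde [Wil25] derived the relative-entropy gradient for general hidden units and gave a quantum algorithm that estimates it. Its cost grows with the inverse of the smallest eigenvalue of the visible state, which is exponential in the number of visible qubits. He asked for a more efficient method, and in particular for a quantum analogue of contrastive divergence. On expressivity, Demidik et al. [DTP+25] argued that restricted machines with classical visible units and quantum hidden units save only a constant factor in hidden units. They noted that the expressive power of the model of [WW19] is open, particularly for classical data.

One question underlies both problems. Does the classical trade survive when the visible units are quantum, so that a restricted machine is still shallow and still learnable?

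### 1.2 Summary of contributions

We show that it does not, even when the hidden units are classical.

**Exact simulation (Theorem 2).** For every classical Boltzmann machine with visible distribution $p$, there is a restricted quantum–classical machine of linear size whose visible state is exactly $p$ tensored with a maximally mixed state. Each hidden unit has at most two neighbors, and each visible qubit has at most seven. The weights are bounded if the original weights and degree are bounded. By comparison, a classical restricted machine of hidden degree two is just an Ising model on its visible units.

**Constant temperature in two dimensions (Theorem 7).** Lattice machines with bounded weights generate every efficiently samplable distribution, up to independent bit flips of rate $1/20$, maximally mixed padding, and an exponentially small error.

**Barriers to learning (Theorems 9–11).** For these lattice machines we prove three worst-case results:

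- Under a subexponential hardness assumption for learning parity with noise, they cannot be properly learned in polynomial time, even when the data come from a machine in the class.
- Unconditionally, learning them from expectation values of inverse-polynomial accuracy needs $2^{N/\operatorname{polylog}N}$ queries.
- Assuming quantum-secure pseudorandom generators, their visible states can be far from maximally mixed while looking maximally mixed to every efficient test.

Under the first assumption, no quantum version of contrastive divergence can be both efficient and guaranteed to fit such data. This does not exclude useful heuristics.

**Separation in expressivity (Theorem 13).** Unconditionally, these machines fit in relative entropy a distribution that requires total weight $2^{N/\operatorname{polylog}N}$ from classical restricted machines, from the machines of [DTP+25], and from fully visible quantum machines.

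The main new idea is to let a visible qubit mediate a strong interaction between hidden variables while revealing nothing about them. Mediator qubits are familiar from perturbative gadgets [OT08]. A perturbative mediator, however, is slightly polarized by its neighbors, and at constant weights a learner can measure that polarization. In our construction it cancels identically, through a masking by random signs in the spirit of private circuits [ISW03].

The other ingredients have precedents. We use decoration and star–triangle transformations [Fis59], changes of basis along edges as in holographic algorithms [Val08], and hierarchical fault tolerance [vN56, Cir78, ABO08]. Hardness for classical models whose hidden variables interact directly appears in [KMR+94, BMV08], and the use of noisy parity for this purpose is due to [KMR+94]. The statistical-query argument for parities is due to Kearns [Kea98], and the inner-product function was used against restricted machines in [MCPZ13]. The universality result of [WWQ+20] has a similar name but concerns a pure-state ansatz, not thermal marginals.

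### 1.3 Paper organization

- Section 2 defines the models and states a degree-reduction lemma, which is proved in Appendix A.
- Section 3 proves the exact simulation theorem.
- Section 4 specializes it to lattices at constant temperature, using the fault-tolerance analysis of Appendix B.
- Section 5 proves the barriers to learning, and Section 6 proves the separation.
- Section 7 concludes with open questions.

## 2 Preliminaries

### 2.1 Notation

We write $X,Y,Z$ for the Pauli matrices and $\pi$ for a maximally mixed state. A distribution on bit strings is identified with the corresponding diagonal state, and a bit $\zeta$ with the spin $(-1)^\zeta$. The trace distance is $\Delta(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$, and the relative entropy is $D(\rho\|\sigma):=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)]$. Pinsker's inequality states that $D\ge2\Delta^2$.

### 2.2 Classical Boltzmann machines

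A classical Boltzmann machine is a distribution on spins $z_u\in\{\pm1\}$ proportional to
$$\exp\Big(\sum_u J_uz_u+\sum_{uu'}J_{uu'}z_uz_{u'}\Big),$$
where the second sum runs over the edges of an arbitrary graph. Some spins are designated as visible, and their marginal is the visible distribution. The *size* of the machine is its number of spins plus its number of edges.

We use the following fact twice. A positive function of at most three spins that is invariant under flipping all of them is proportional to a product of pair couplings. This holds because its logarithm has only even Fourier terms.

**Lemma 1 (Exact degree reduction).** *Consider a classical machine of size $S$, with degree at most $d\ge1$ and parameters bounded in absolute value by $B\ge1$. There is a classical machine with the same visible distribution that has size $O(S)$, degree at most three, and parameters $O(dB)$. Each new spin is assigned to an original spin, and every edge joins spins assigned to equal or adjacent original spins.*

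*Proof.* See Appendix A. ∎

### 2.3 Restricted quantum–classical Boltzmann machines

Consider $N$ visible qubits and $m$ hidden units, with Hamiltonian
$$G:=-\sum_{i}A_i\otimes I-\sum_{i,j}W_{ij}\otimes Z_j .\tag{2.1}$$
Here $A_i$ and $W_{ij}$ are Hermitian operators on visible qubit $i$, and $Z_j$ acts on hidden unit $j$. The parameters are the coefficients of $A_i$ and $W_{ij}$ in the basis $I,X,Y,Z$. The identity components supply the hidden biases. Units $i$ and $j$ are neighbors if $W_{ij}\ne0$.

This is the model of [WW19] and [Wil25, Section 4.3] with single-qubit operators, and we call it a *restricted machine*. Its visible state is
$$\sigma_v:=\frac{\operatorname{Tr}_h e^{-G}}{\operatorname{Tr}e^{-G}}\;\propto\sum_{h\in\{\pm1\}^m}\bigotimes_{i=1}^Ne^{K_i(h)},\qquad K_i(h):=A_i+\sum_jh_jW_{ij}.\tag{2.2}$$

A *lattice machine* of side $L$ and cell size $c$ has $c$ visible and $c$ hidden units at each site of an $L\times L$ grid, so that $N=cL^2$. Neighbors must lie at equal or adjacent sites, diagonals included. Bounding the parameters by a constant $B$ is the same as using couplings of at most unit strength at inverse temperature $B$.

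## 3 Exact simulation of classical Boltzmann machines

**Theorem 2.** *Let $p$ be the visible distribution of a classical Boltzmann machine of size $S$, with degree at most $d\ge1$ and parameters bounded in absolute value by $B\ge1$. There is a restricted machine with $O(S)$ units, hidden degree at most two, visible degree at most seven, and parameters $O(dB)$, such that*
$$\sigma_v=p\otimes\pi .\tag{3.1}$$
*Suppose in addition that the classical spins lie on an $L\times L$ grid, at most $c_0$ per site, with edges only between equal or adjacent sites. Then, after adding idle units, the restricted machine is a lattice machine of side $L$ whose cell size depends only on $c_0$.*

We first construct variables that the visible qubits respond to but do not reveal. We then build spins and couplings from these variables.

### 3.1 Links and mediators

A *link* is a pair of hidden units $h,h'$. It has two *ends*, which carry the signals
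$$y=\tfrac12(h+h'),\qquad y'=\tfrac12(h-h').$$
The four configurations of the pair give $(y,y')=(\pm1,0)$ and $(0,\pm1)$. A configuration is therefore a choice of one *active* end, together with a sign that is seen only at that end. An *orientation* is a choice of active end for every link.

We attach each end to one visible qubit. The operator $K_i$ will depend only on the signals at qubit $i$ and possibly on one private hidden unit $g_i$. For a given orientation, let $a^{(i)}$ be the bit string that records which ends at $i$ are active. Let $\Psi_i(a^{(i)})$ be the average of $e^{K_i}$ over the signs of these ends and over $g_i$.

Once the orientation is fixed, each sign occurs in exactly one tensor factor of (2.2). The sum over signs thus factorizes:
$$\sigma_v\propto\sum_{\text{orientations}}\ \bigotimes_i\Psi_i(a^{(i)}).\tag{3.2}$$

A *mediator* is a visible qubit with at most three ends and with
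$$K=\Gamma gX+\Big(\sum_lw_ly_l\Big)Z,\qquad \Gamma,w_l\ge0.\tag{3.3}$$

**Lemma 3 (Mediators reveal nothing).** *A mediator satisfies $\Psi(a)=\cosh(\Gamma)\,\phi(a)\,I$, where*
$$\phi(a):=\mathbb E_s\,\frac{\cosh\sqrt{\Gamma^2+(\sum_la_ls_lw_l)^2}}{\cosh\Gamma}\tag{3.4}$$
*and the $s_l$ are independent uniform signs. Furthermore,*
$$\Big|\ln\phi(a)-\Big(\sqrt{\Gamma^2+(a\cdot w)^2}-\Gamma\Big)\Big|\le\ln8.\tag{3.5}$$

*Proof.* Flipping $g$ and all the signs sends $K$ to $-K$, so $\mathbb E\,e^K=\mathbb E\cosh K$. Since $X$ and $Z$ anticommute, $K^2=(\Gamma^2+(\sum_lw_ly_l)^2)I$. This gives (3.4).

The quantity averaged in (3.4) is largest when all signs agree, which has probability at least $1/4$. Together with $e^r/2\le\cosh r\le e^r$ for $r\ge0$, this gives (3.5). ∎

### 3.2 Simulating a spin

In the next two lemmas, $2\times2$ matrices are indexed by $\{0,1\}$.

**Lemma 4.** *For every sufficiently large $\lambda$, there are a number $\tau$ with $\ln\tau=\Theta(\lambda)$ and real matrices $M,M'=I+O(e^{-\lambda/5})$ with the following properties.*

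1. *Some mediator with three ends and parameters $O(\lambda)$ has*
$$\phi(a)=\tau^{|a|}\sum_{\zeta\in\{0,1\}}\prod_{l=1}^3M_{\zeta a_l}.$$
2. *Some visible qubit with three ends and parameters $O(\lambda)$ has*
$$\Psi(a)=\tau^{|a|}\sum_{\zeta\in\{0,1\}}\prod_{l=1}^3M'_{\zeta a_l}\;|\zeta\rangle\langle\zeta|.$$

*Here $|a|=a_1+a_2+a_3$.*

*Proof.* Take $\Gamma=w_1=w_2=w_3=\lambda$. Then $\phi(a)=m_{|a|}$ depends only on $|a|$. We have $m_0=1$, and by (3.5),
$$\ln m_k=\lambda\big(\sqrt{1+k^2}-1\big)+O(1).$$
Set $\tau:=m_3^{1/3}$. Since
$$\sqrt2-1-\tfrac13(\sqrt{10}-1)<-\tfrac15,\qquad\sqrt5-1-\tfrac23(\sqrt{10}-1)<-\tfrac15,$$
it follows that
$$(m_k\tau^{-k})_{k=0}^3=(1,0,0,1)+O(e^{-\lambda/5}).\tag{3.6}$$

Now consider the polynomial map from $\mathbb R^4$ to $\mathbb R^4$ given by
$$M\mapsto\Big(\sum_\zeta M_{\zeta0}^{3-k}M_{\zeta1}^k\Big)_{k=0}^3 .$$
It sends $I$ to $(1,0,0,1)$. Its differential there is $(3\,dM_{00},\,dM_{01},\,dM_{10},\,3\,dM_{11})$, which is invertible. By the inverse function theorem, the vector in (3.6) has a preimage $M=I+O(e^{-\lambda/5})$. This proves the first claim.

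For the second claim, choose $\nu\ge0$ with $\cosh\nu=\tau^2$, and set
$$K=\big(\nu(y_1+y_2+y_3)-3\ln\tau\big)|1\rangle\langle1|.$$
Then $\Psi(a)=|0\rangle\langle0|+\tau^{2|a|-3}|1\rangle\langle1|$. This is the stated expression with $M'=I+\tau^{-1}X$. ∎

### 3.3 Simulating a coupling

**Lemma 5.** *There is an absolute constant $C$ such that the following holds. Let $b\ge1$ and $\ln\tau\ge Cb$. Let $T$ be a $2\times 2$ matrix with entries in $[e^{-b},e^b]$ and $\det T\ge0$. Then some mediator with two ends and parameters $O(\ln\tau)$ has*
$$\phi(a,a')=\tau^{a+a'}\,T_{1-a,\,1-a'}\big/T_{11}.\tag{3.7}$$

*Proof.* Put $\ell:=\ln\tau$, $A:=\tau T_{01}/T_{11}$, and $A':=\tau T_{10}/T_{11}$. Both $A$ and $A'$ are at least one if $C\ge2$. Since $\phi(0,0)=1$ always holds, (3.7) is equivalent to
$$\phi(1,0)=A,\qquad\phi(0,1)=A',\qquad\frac{\phi(1,1)}{AA'}=\frac{T_{00}T_{11}}{T_{01}T_{10}}.\tag{3.8}$$
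The last ratio lies in $[1,e^{4b}]$.

For each $\Gamma\in[0,\ell]$, the first equation in (3.8) is solved by
$$w(\Gamma)=\sqrt{\operatorname{arccosh}^2(A\cosh\Gamma)-\Gamma^2},$$
and the second by the analogous $w'(\Gamma)$. Both are continuous in $\Gamma$ and of size $O(\ell)$. Let $r(\Gamma)$ be the resulting value of $\phi(1,1)/(AA')$.

At $\Gamma=0$ we have $\phi(1,1)=\cosh w\cosh w'$, so $r(0)=1$.

At $\Gamma=\ell$, the bound (3.5) gives $\sqrt{\ell^2+w^2}=2\ell+O(b)$. Hence $w=\sqrt3\,\ell+O(b)$, and likewise for $w'$. Applying (3.5) once more,
$$\ln r(\ell)=(\sqrt{13}-3)\,\ell+O(b)\ge4b,$$
provided that $C$ is large enough. By the intermediate value theorem, some $\Gamma\in[0,\ell]$ solves the third equation in (3.8). ∎

### 3.4 Proof of Theorem 2

Apply Lemma 1. We then make the graph three-regular: at each vacant position of a spin, attach an edge of zero coupling to a new hidden spin that carries a loop of zero coupling. Absorb each bias into an incident edge that is not a loop. The joint distribution is now proportional to
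$$\prod_{e=uu'}(E_e)_{\zeta_u\zeta_{u'}},$$
where each matrix $E_e$ has entries in $[e^{-b},e^b]$, with $1\le b=O(dB)$.

Set $\lambda:=C'b$ for a large absolute constant $C'$. Replace each hidden spin $u$ by the mediator of Lemma 4, and put $M_u:=M$. Replace each visible spin $u$ by the second qubit of Lemma 4, and put $M_u:=M'$.

For each edge $e=uu'$, define $T_e$ by
$$E_e=M_u\,T_e\,M_{u'}^{\mathsf T}.\tag{3.9}$$
Then $T_e=E_e+O(e^{b-\lambda/5})$. For large $C'$, the entries of $T_e$ therefore lie in $[e^{-2b},e^{2b}]$, and Lemma 5 applies with $5b$ in place of $b$. There are two cases.

- If $\det T_e\ge0$, take the mediator of Lemma 5 for $T_e$. Join it to $u$ and to $u'$ by one link each.
- If $\det T_e<0$, write $T_e=T^{(1)}XT^{(2)}$, where
$$T^{(1)}=I+e^{-5b}X,\qquad T^{(2)}=\frac{X(I-e^{-5b}X)T_e}{1-e^{-10b}}.$$
Both factors have positive determinant and entries in $[e^{-5b},e^{5b}]$. Place their two mediators in series between $u$ and $u'$, using three links. Exactly one end of the middle link is active, so summing over its orientation inserts the matrix $X$ between the factors.

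We now evaluate (3.2). Each active end contributes a factor $\tau$, and each link has exactly one active end. These factors thus multiply to a constant.

Let $a$ and $a'$ be the activities of the ends that edge $e$ has at $u$ and $u'$. The opposite ends of those two links have activities $1-a$ and $1-a'$. By (3.7), the mediators on $e$ contribute a constant times $(T_e)_{aa'}$ in both cases. Therefore
$$\begin{aligned}
\sigma_v&\propto\sum_\zeta\ \prod_{e=uu'}\Big(\sum_{a,a'}(M_u)_{\zeta_ua}(T_e)_{aa'}(M_{u'})_{\zeta_{u'}a'}\Big)\,|\zeta_{\rm vis}\rangle\langle\zeta_{\rm vis}|\otimes I\\
&=\sum_\zeta\ \prod_{e=uu'}(E_e)_{\zeta_u\zeta_{u'}}\,|\zeta_{\rm vis}\rangle\langle\zeta_{\rm vis}|\otimes I,
\end{aligned}$$
where the first line follows from Lemmas 3 and 4, and the second from (3.9). Normalizing gives (3.1).

A hidden unit in a link has at most two neighbors, and a private hidden unit has at most one. A visible qubit meets at most three links and one private unit, so its degree is at most seven. There are $O(S)$ units, and all parameters are $O(\lambda)=O(dB)$.

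For the last claim, note that the degree is at most $9c_0$. Place each new spin at the site of the spin from which it arose, and place the units of each edge at the site of one endpoint. The number of units per site is bounded in terms of $c_0$. Fill the remaining positions with idle units; idle visible qubits are maximally mixed. ∎

### 3.5 Consistency check: no transverse field

If $\Gamma=0$, then (3.4) becomes $\phi(a)=\prod_l(\cosh w_l)^{a_l}$. The orientations at a mediator then do not interact, as one expects for a classical restricted machine. All of the simulated depth comes from the non-commutativity of the two terms in (3.3).

**Remark 6 (Transverse-field Ising machines).** The diagonal entries of $e^K$ for (3.3) do not depend on $g$. Fixing $g=1$ at every mediator thus leaves the diagonal of $\sigma_v$ unchanged. The result is a bipartite transverse-field Ising machine of the kind introduced in [AAR+18]. Measuring its visible qubits in the computational basis yields exactly $p$, together with independent uniform bits.

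## 4 Lattice machines at constant temperature

We consider randomized circuits made of five gates: COIN (a uniform bit), ONE (a constant), NOT, COPY (with one or two outputs), and MAJ (the majority of three bits). These gates are universal. A wire feeds at most one gate, and each output of the circuit is the unused wire of a one-output COPY gate.

A *drawing* of side $R$ places the circuit in an $R\times R$ array of cells. Each cell is empty, holds one gate, or holds two one-output COPY gates that cross. Wires pass between cells that share a side, at most one wire per side. By standard grid routing, a circuit with $s$ gates has a drawing of side $O(s)$ once COPY gates are inserted along its wires.

For a distribution $p$ on bit strings, let $\widetilde p$ be the result of flipping each bit independently with probability $1/20$. Some noise is unavoidable here, because at bounded degree and bounded weights every factor $e^{K_i(h)}$ in (2.2) has bounded condition number.

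**Theorem 7.** *There are absolute constants $c_*$ and $B_*$ with the following property. Let $\mathcal M_L$ be the class of lattice machines of side $L$ and cell size $c_*$, with hidden degree at most two, visible degree at most seven, and parameters bounded by $B_*$. If $p$ is the output distribution of a circuit with a drawing of side $R$, and $0<\varepsilon\le1/2$, then some machine in $\mathcal M_L$, with $L=R\operatorname{polylog}(R/\varepsilon)$, has a diagonal visible state satisfying*
$$\sigma_v\ge(1-\varepsilon)\,\widetilde p\otimes\pi.\tag{4.1}$$
*In particular, $\Delta(\widetilde p\otimes\pi,\sigma_v)\le\varepsilon$ and $D(\widetilde p\otimes\pi\|\sigma_v)\le2\varepsilon$. The side $L$ and the positions of the qubits carrying $\widetilde p$ are efficiently computable from $R$, $\varepsilon$, and the output cells of the drawing.*

*Proof.* Appendix B constructs a classical Boltzmann machine on a grid of this side whose visible distribution is at least $(1-\varepsilon)\widetilde p$ pointwise. It has bounded parameters, boundedly many spins per site, and edges only between equal or adjacent sites. Apply Theorem 2 to it. ∎

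From now on, $\mathcal M_L$ denotes this class and $N=c_*L^2$.

## 5 Barriers to learning

We say that an algorithm *learns* $\mathcal M_L$ if, for every target machine in $\mathcal M_L$, with probability at least $2/3$ it outputs a description of a state within trace distance $1/8$ of the target's visible state. It learns *properly* if the output is the list of parameters of a lattice machine with the same side and cell size. The output machine may use every coupling that the lattice allows, with parameters as large as $\operatorname{poly}(N)$.

Polynomially many copies suffice for proper learning. Indeed, the visible states have a constant-accuracy net of size $2^{O(N\log N)}$, and quantum hypothesis selection uses a number of copies polylogarithmic in the dimension and in the number of hypotheses [BO21]. The obstacle is computational.

### 5.1 Parity targets

For $s\in\{0,1\}^n$, let $p_s$ be the distribution of $(x,\,s\cdot x\oplus e)$, where $x\in\{0,1\}^n$ is uniform and $e$ is an independent bit that equals one with probability $1/8$. Let $p_{\rm IP}$ be the distribution of $(x,y,x\cdot y)$ for uniform $x,y\in\{0,1\}^n$. Inner products are taken modulo two. In both cases we call the last bit the *label*.

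Let $t$ be the least odd integer with $t\ge\ln^2n$. Let $\mathcal E$ be the channel that repeats each bit $t$ times, flips each resulting bit with probability $1/20$, and pads with uniform bits to length $N$. Majority decoding inverts $\mathcal E$ with error probability $o(1)$. Hence $\mathcal E$ preserves trace distances between distributions up to $o(1)$.

**Lemma 8.** *For some $N$ with $n\le N\le n\operatorname{polylog}n$, each state $\mathcal E(p_s)$ is approximated as in (4.1), with $\varepsilon=e^{-t}$, by the visible state $\sigma_s$ of a machine in $\mathcal M_L$. The side $L$ and the arrangement of the qubits do not depend on $s$. The state $\mathcal E(p_{\rm IP})$ has an approximation of the same kind.*

*Proof.* Use a chain of $n+1$ modules, each with $O(t)$ gates and each passing one wire to the next. Module $i\le n$ draws $x_i$, outputs $t$ copies of it, and adds $s_ix_i$ to a running parity. The constant $s_i$ is made by ONE followed by either COPY or NOT, so the drawing is otherwise independent of $s$. The last module adds the AND of three coins and outputs $t$ copies of the label.

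Arranging the modules along a snake gives a drawing of side $O(t\sqrt n)$, and Theorem 7 applies. For $p_{\rm IP}$, module $i$ draws and outputs both $x_i$ and $y_i$ and adds $x_iy_i$, and the last module adds no noise. ∎

### 5.2 Hardness of proper learning

For $\alpha\in(0,1)$, the assumption $\mathrm{LPN}(\alpha)$ is the following. No quantum algorithm running in time $O(2^{n^\alpha})$ can, for all large $n$, distinguish polynomially many classical samples of $p_s$ from uniform samples with constant advantage, where $s$ is uniform.

Subexponential assumptions of this kind are used in cryptography [YZ16]. The fastest algorithm we know of for polynomially many samples takes time $2^{O(n/\log\log n)}$ [Lyu05], which is consistent with $\mathrm{LPN}(\alpha)$ for every $\alpha<1$.

**Theorem 9.** *Assume $\mathrm{LPN}(\alpha)$ for some $\alpha>1/2$, and let $0<\alpha'<\alpha$. Then no quantum algorithm properly learns $\mathcal M_L$ for all $L$ from $\operatorname{poly}(N)$ copies of the visible state in time $O(2^{N^{\alpha'}})$.*

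*Proof.* Suppose that such a learner exists. We construct a distinguisher. It applies $\mathcal E$ to its samples and runs the learner on them, with the stated time limit. If the learner does not return a lattice machine of the permitted form, the distinguisher answers "uniform."

Otherwise, by (2.2), the diagonal of the returned state is
$$\widehat q(v)\propto\sum_h\prod_i\langle v_i|e^{K_i(h)}|v_i\rangle .$$
Each factor is positive and involves hidden units from at most three consecutive rows of the lattice. Summing row by row therefore evaluates this expression to relative error $1/n$ in time $2^{O(L)}$. From now on, $\widehat q$ denotes the distribution proportional to the computed values. This changes it by $o(1)$ in trace distance.

For a string $v$, let $v'$ be the string with its $t$ label bits flipped. For a distribution $q$, let $q'(v):=q(v')$. Define the score $A(v)$ to be $1$, $\frac12$, or $0$ according as $\widehat q(v)$ is greater than, equal to, or less than $\widehat q(v')$. Then
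$$A(v)+A(v')=1,\qquad\mathbb E_{\widehat q}\,A=\tfrac12+\tfrac12\Delta(\widehat q,\widehat q\,').\tag{5.1}$$
The distinguisher encodes $n$ fresh samples and answers "parity" if their average score exceeds $9/16$.

Suppose that the samples are uniform. Their encoding is then invariant under $v\mapsto v'$, so the expected score is $1/2$, whatever the learner returned. By Hoeffding's inequality, the answer is "parity" with probability $o(1)$.

Suppose instead that the samples come from $p_s$, and put $q:=\mathcal E(p_s)$. By Lemma 8, the learner's input is within trace distance $\operatorname{poly}(N)e^{-t}=o(1)$ of copies of $\sigma_s$. So with probability at least $2/3-o(1)$, we have $\Delta(q,\widehat q)\le1/8+o(1)$. Also, $\Delta(q,q')=3/4-o(1)$. In this event, (5.1) and the triangle inequality give
$$\mathbb E_qA\ \ge\ \tfrac12+\tfrac12\Delta(q,q')-2\Delta(q,\widehat q)\ \ge\ \tfrac58-o(1).$$
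The answer is therefore "parity" with probability at least $2/3-o(1)$.

Finally, $N\le n\operatorname{polylog}n$ and $L\le\sqrt n\operatorname{polylog}n$. The total running time is thus $2^{n^{\max\{\alpha',1/2\}}\operatorname{polylog}n}=O(2^{n^\alpha})$, contradicting $\mathrm{LPN}(\alpha)$. ∎

The theorem places no condition on the objective function or on the measurements. It also does not require that the thermal state of the learned machine be efficiently preparable.

### 5.3 An unconditional bound for training from expectation values

An *expectation query* of tolerance $\xi$ specifies an observable $O$ with $\|O\|\le1$. It returns an arbitrary number within $\xi$ of the expectation of $O$ in the target state.

Up to an additive constant, the relative-entropy objective is the expectation of a model-dependent observable. So is each component of its gradient [Wil25, Section 3.1]. The next theorem therefore covers training procedures that rely only on such quantities, each known to within an inverse-polynomial fraction of the norm of its observable.

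**Theorem 10.** *Let $\xi\ge1/\operatorname{poly}(N)$. For the sizes $N$ in Lemma 8, every algorithm that learns $\mathcal M_L$ from expectation queries of tolerance $\xi$ makes at least $2^{N/\operatorname{polylog}N}$ queries. This holds for any running time and any form of hypothesis.*

*Proof.* For each observable $O$ there is a function $f$ with $|f|\le1$ such that $\operatorname{Tr}[O\mathcal E(p)]=\mathbb E_pf$ for every $p$. Let $u$ be the uniform distribution. Since
$$p_s(x,z)=2^{-n-1}\big(1+\tfrac34(-1)^{z+s\cdot x}\big),$$
the difference $\mathbb E_{p_s}f-\mathbb E_uf$ is $3/4$ times the Fourier coefficient of $f$ at $(s,1)$. By Parseval's identity, its absolute value exceeds $\xi/2$ for at most $4/\xi^2$ values of $s$. For every other $s$, the number $\mathbb E_uf$ is a valid answer for the target $\sigma_s$, because $2e^{-t}\le\xi/2$ for large $n$.

Let the oracle give this answer whenever it is valid, and fix the algorithm's randomness. If it makes $Q$ queries, then its output is the same for all but $4Q/\xi^2$ values of $s$. Distinct states $\sigma_s$ are at trace distance $3/8-o(1)$, so that output is correct for at most one $s$. For uniform $s$, the success probability is thus at most $(1+4Q/\xi^2)2^{-n}$. It follows that $Q=\Omega(\xi^22^n)$. ∎

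### 5.4 Pseudorandom visible states

**Theorem 11.** *Assume that there is a polynomial-time pseudorandom generator from $n$ bits to $4n$ bits that is secure against polynomial-time quantum algorithms. Then there are machines in $\mathcal M_L$, with $L=\operatorname{poly}(n)$, such that*
$$\Delta(\sigma_v,\pi)\ge1-2^{-\Omega(n)},$$
*and yet no polynomial-time quantum algorithm distinguishes copies of $\sigma_v$ from copies of $\pi$ with non-negligible advantage.*

*Proof.* Apply Theorem 7, with $\varepsilon=2^{-n}$, to the output distribution $p$ of the generator. Flipping and padding are efficient operations that preserve uniformity. Indistinguishability then follows by a hybrid argument over the copies.

Now consider the strings within Hamming distance $4n/10$ of the image of the generator. The binary entropy of $1/10$ is less than $1/2$, so there are at most $2^n2^{2n}$ such strings. Their uniform probability is at most $2^{-n}$. By Hoeffding's inequality, their probability under $\widetilde p$ is at least $1-e^{-n/50}$. ∎

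**Remark 12 (Both ingredients are needed).** Theorem 11 fails at bounded degree and bounded weights if there are no hidden units. It also fails for restricted machines with classical visible units. In both cases, $\ln\sigma_v$ is a constant plus $\sum_Pc_PP$, where the $P$ are non-identity Pauli strings of bounded weight and $\sum_P|c_P|=O(N)$. Hence
$$4\Delta(\sigma_v,\pi)^2\le D(\sigma_v\|\pi)+D(\pi\|\sigma_v)=\sum_Pc_P\operatorname{Tr}[P\sigma_v].$$
If $\sigma_v$ is far from $\pi$, then some few-body expectation has magnitude $\Omega(1/N)$, and this can be detected in polynomial time.

## 6 Separation from other shallow machines

We compare $\mathcal M_L$ with two families of models on the same $N$ visible units.

The first consists of fully visible quantum machines, $\sigma\propto\exp(\sum_P\theta_PP)$, where the $P$ are arbitrary Pauli strings.

The second consists of restricted machines with classical visible units and any number of hidden bits or qubits, with single-qubit operators and no bound on the degree. Tracing out their hidden units gives [DTP+25, Proposition 2]
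$$\ln\sigma(v)=\text{const}+\theta_0\cdot v+\sum_j\ln\cosh\|f_j(v)\|_2 .\tag{6.1}$$
Here $v\in\{\pm1\}^N$, and $f_j$ is an affine map into $\mathbb R^3$ whose coefficients are the parameters of hidden unit $j$.

In both families, the *total weight* $W$ is the sum of the absolute values of all parameters.

**Theorem 13.** *Let $\rho:=\mathcal E(p_{\rm IP})$, a distribution on $N\le n\operatorname{polylog}n$ bits. Some machine in $\mathcal M_L$ achieves $D(\rho\|\sigma_v)\le2n^{-\ln n}$. Every model $\sigma$ from the two families above with total weight $W\le2^{n/9}$ has*
$$D(\rho\|\sigma)\ge\tfrac12-o(1).$$

*Proof.* The first claim follows from Lemma 8.

For the second, let $\rho'$ be $\rho$ with its label bits flipped. Since $\Delta(\rho,\rho')=1-o(1)$, one of these two states is at trace distance at least $1/2-o(1)$ from $\sigma$. By Pinsker's inequality, its relative entropy to $\sigma$ is at least $1/2-o(1)$. The two states have equal entropy, so it suffices to prove that
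$$\big|\operatorname{Tr}[(\rho-\rho')\ln\sigma]\big|=O(W2^{-n/8}).\tag{6.2}$$

Fix the noise pattern and the padding in $\mathcal E$, and write $v(x,y,z)$ for the resulting encoded string. For a function $F$ on strings, $\mathbb E_\rho F-\mathbb E_{\rho'}F$ is an average of the quantities
$$\mathbb E_{x,y}(-1)^{x\cdot y}\big[F(v(x,y,0))-F(v(x,y,1))\big].$$
Constants cancel in this difference. The Hadamard matrix has norm $2^{n/2}$, which implies
$$\big|\mathbb E_{x,y}(-1)^{x\cdot y}\,\varphi(x)\psi(y)\big|\le2^{-n/2}\|\varphi\|_\infty\|\psi\|_\infty.\tag{6.3}$$
For fixed $z$, the diagonal of a Pauli string is a product of this form. This proves (6.2) for the first family, and it also handles the linear term in (6.1).

Now consider hidden unit $j$, and let $W_j$ be its total weight. For fixed $z$, write $f_j=f(x)+f'(y)$ with $\|f(x)\|_2,\|f'(y)\|_2\le W_j$. Divide the cube $[-W_j,W_j]^3$ into $r^3$ equal subcubes, where $r=\lceil2^{n/8}\rceil$, and replace $f(x)$ by the center of its subcube.

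The function $\ln\cosh\|\cdot\|_2$ is 1-Lipschitz, so this replacement changes it by $O(W_j/r)$. The modified function is a sum of $r^3$ products as in (6.3), each bounded by $O(W_j)$. The contribution of unit $j$ is therefore
$$O\big(W_j/r+W_jr^32^{-n/2}\big)=O(W_j2^{-n/8}).$$
Summing over $j$ proves (6.2). ∎

This is an advantage over other shallow machines. We claim no advantage over deep classical models, since the diagonal of (2.2) is itself a marginal of a classical graphical model.

## 7 Conclusion

Forbidding interactions between hidden units does not make a Boltzmann machine shallow when its visible units are quantum. With auxiliary visible qubits, one layer of degree-two classical hidden units simulates every classical machine exactly (Theorem 2). At a sufficiently low constant temperature on a two-dimensional lattice, this gives a nearly exponential gain in expressivity over other shallow machines (Theorem 13). It also gives worst-case barriers to learning, which are unconditional for expectation queries (Theorem 10) and rest on cryptographic assumptions otherwise (Theorems 9 and 11).

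Guarantees for training restricted quantum machines must therefore rely on more than bipartiteness, geometric locality, and bounded weights. Two possibilities seem worth pursuing. First, our hard instances depend on an exact symmetry of the weights, and it is natural to ask whether randomly perturbed machines can be learned efficiently at every constant temperature. Second, the constant $B_*$ is large and we have not optimized it, so the temperature at which hardness begins remains to be located.

## References

[AAR+18] M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy, and R. Melko. Quantum Boltzmann machine. *Phys. Rev. X* 8, 021050, 2018.

[ABO08] D. Aharonov and M. Ben-Or. Fault-tolerant quantum computation with constant error rate. *SIAM J. Comput.* 38, 2008.

[BKM19] G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

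[BLMT24] A. Bakshi, A. Liu, A. Moitra, and E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.

[BMV08] A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. *RANDOM*, 2008.

[BO21] C. Bădescu and R. O'Donnell. Improved quantum data analysis. *STOC*, 2021.

[CB24] L. Coopmans and M. Benedetti. On the sample complexity of quantum Boltzmann machine learning. *Commun. Phys.* 7, 2024.

[Cir78] B. S. Cirel'son. Reliable storage of information in a system of unreliable components with local interactions. *Lecture Notes in Math.* 653, 1978.

[DTP+25] M. Demidik, C. Tüysüz, N. Piatkowski, M. Grossi, and K. Jansen. Expressive equivalence of classical and quantum restricted Boltzmann machines. arXiv:2502.17562, 2025.

[Fis59] M. E. Fisher. Transformations of Ising models. *Phys. Rev.* 113, 969, 1959.

[GD17] X. Gao and L.-M. Duan. Efficient representation of quantum many-body states with deep neural networks. *Nat. Commun.* 8, 662, 2017.

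[Hin02] G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Comput.* 14, 2002.

[ISW03] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.

[KM17] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[KW17] M. Kieferová and N. Wiebe. Tomography and generative training with quantum Boltzmann machines. *Phys. Rev. A* 96, 062327, 2017.

[Lyu05] V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. *RANDOM*, 2005.

[MCPZ13] J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.

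[Nea92] R. M. Neal. Connectionist learning of belief networks. *Artif. Intell.* 56, 1992.

[OT08] R. Oliveira and B. M. Terhal. The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Inf. Comput.* 8, 2008.

[RD26] T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

[Val08] L. G. Valiant. Holographic algorithms. *SIAM J. Comput.* 37, 2008.

[vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[Wil25] M. M. Wilde. Fundamentals of quantum Boltzmann machine learning with visible and hidden units. arXiv:2512.19819, 2025.

[WW19] N. Wiebe and L. Wossnig. Generative training of quantum Boltzmann machines with hidden units. arXiv:1905.09902, 2019.

[WWQ+20] Y. Wu, C. Wei, S. Qin, Q. Wen, and F. Gao. Quantum restricted Boltzmann machine is universal for quantum computation. arXiv:2005.11970, 2020.

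[YZ16] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*, 2016.

## Appendix A: Proof of Lemma 1

For $z\in\{\pm1\}$ and $F>|y|$, expanding the hyperbolic sines gives
$$e^{zy}=\sum_{c=\pm1}e^{Fzc}\,\frac{\sinh(F+cy)}{\sinh2F},\tag{A.1}$$
and both terms are positive. This identity yields two operations that preserve the marginal on the existing spins.

*Subdivision.* Take $y=Jz'$ and $F=|J|+1$. The function $\ln\sinh(F+Jcz')$ is affine in $cz'$. So (A.1) replaces the edge $zz'$ by a path through a new hidden spin $c$.

*Merging.* Given two edges at $z$, first subdivide both. This creates spins $c_1,c_2$ of degree two, coupled to $z$ with strengths $J_1,J_2$. Now take $y=J_1c_1+J_2c_2$ and $F=|J_1|+|J_2|+1$. The function $\sinh(F+cy)$ is positive and invariant under flipping $c,c_1,c_2$ together, so it is proportional to a product of pair couplings. The two edges at $z$ are thus replaced by one edge $zc$ and a triangle on $c,c_1,c_2$. The three new spins have degree three, the degree of $z$ drops by one, and all other degrees are unchanged.

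In both operations $\ln\sinh(F+cy)\in[0,2F]$, so every new coupling is at most $F$ in absolute value.

Process the original spins one at a time. While a spin has degree greater than three, pair up its edges, leaving at most one unpaired, and merge each pair. This takes at most $\lceil\log_2d\rceil$ rounds. Each round changes a bound $B'$ on the couplings at that spin to at most $2B'+3$.

An original edge is subdivided at most once from each side. A spin therefore has couplings at most $B+1$ when its own processing begins, and all final couplings are $O(dB)$. The biases are unchanged.

The number of merges at a spin is at most its degree, so the final size is $O(S)$. Assigning each new spin to the spin being processed gives the locality claim. ∎

## Appendix B: Detailed analysis for Theorem 7

### B.1 Noisy circuits are Boltzmann machines

Fix $\mu>0$, and put $\delta:=1/(1+e^{2\mu})$. Give each gate one spin $z$, carried by its output wires. Conditioned on the inputs $z_1,z_2,z_3$, let this spin have probability $e^{zf}/(2\cosh f)$, as in a sigmoid belief network [Nea92], with $f$ as follows.

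| Gate | COIN | ONE | COPY | NOT | MAJ |
|---|---|---|---|---|---|
| $f$ | $0$ | $\mu$ | $\mu z_1$ | $-\mu z_1$ | $\mu(z_1+z_2+z_3)$ |

The denominator is constant except for MAJ. There it is a positive flip-invariant function of three spins, and hence proportional to a product of pair couplings. The joint distribution is therefore a classical Boltzmann machine.

For a drawn circuit, the edges of this machine join cells at distance at most two. After grouping $2\times2$ cells into one site, they join equal or adjacent sites. The parameters are $O(\mu)$.

We realize the noise by independent uniform variables $U\in[0,1]$, one per gate. The spin is $+1$ exactly when $U$ is less than its conditional probability of being $+1$. Call a gate *sound* if $\delta<U<1-\delta$. A sound gate other than COIN computes correctly on every input.

We also have a *reflection symmetry*. In a circuit made of COIN, COPY, and MAJ, negating the inputs and replacing every $U$ by $1-U$ almost surely negates every spin. This operation preserves soundness.

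### B.2 A recursive construction

The majority of seven bits can be computed with MAJ and COPY alone. Indeed, every monotone Boolean function satisfies
$$f(x,y,z,\ldots)=\mathrm{MAJ}\big(f(x,x,z,\ldots),\,f(x,y,y,\ldots),\,f(z,y,z,\ldots)\big).$$
This identity reduces the number of variables while preserving monotonicity and self-duality. A monotone self-dual function of at most two variables is a projection.

A *round* acts on seven wires, called lanes. It has seven *distributors* and seven *voters*. Each distributor is a tree of COPY gates that sends one input lane to all voters. Each voter computes the majority of its seven inputs with MAJ and COPY gates, and passes the result through a *final* COPY to one output lane.

The *gadget* for a gate consists of a parallel stage, containing seven copies of the gate, followed by two rounds. For a two-output COPY, the parallel stage uses one-output copies, and the final COPY gates of the second round have two outputs.

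There are finitely many types of cell. We can therefore fix $\Lambda$ such that the gadgets of every cell type can be drawn in a $\Lambda\times\Lambda$ array, with the seven lanes of each wire crossing the corresponding side at seven fixed positions. A COPY gate inserted for routing is counted as belonging to the part from which its wire comes. On an input wire of the gadget, it is counted with that lane of the parallel stage.

Apply this substitution $k$ times to the given drawing. The result is a drawing of side $R\Lambda^k$, in which each original gate has become a *level-$k$ gate*. A level-$k$ gate has at most $Q:=2\Lambda^2$ *components*, which are level-$(k-1)$ gates. Different components contain disjoint sets of variables $U$.

For $k\ge1$, call a level-$k$ gate *sound* if at most one of its components is unsound. Let $\epsilon_k$ be the largest probability that a level-$k$ gate is unsound. Then $\epsilon_0=2\delta$ and $\epsilon_k\le Q^2\epsilon_{k-1}^2$. Choose the constant $\mu$ so that $2\delta Q^2=1/100$. It follows that
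$$\epsilon_k\le Q^{-2}\,100^{-2^k}.\tag{B.1}$$

A level-$0$ wire *encodes* the value that it carries. A level-$k$ wire encodes $z$ if at least six of its seven lanes encode $z$. A wire may encode neither value.

**Lemma 14.** *A sound level-$k$ gate has the following properties.*

1. *For ONE, the output encodes $+1$. For COPY or NOT, if the input encodes $z$, then each output encodes $z$ or $-z$, respectively. For MAJ, if two inputs encode $z$, then so does the output, whatever the third input is.*
2. *For COIN, and for COPY with an arbitrary input, the outputs encode a common value.*
3. *For COPY with an input that encodes $z$, all spins on the output wires are determined by $z$ and the variables $U$ inside the gate.*

*Proof.* The claims hold for $k=0$. Assume them at level $k-1$.

Consider a voter with sound components, four of whose inputs encode $z$. Assign the Boolean value $z$ to these inputs and $-z$ to the others, and evaluate the voter as a Boolean circuit. By property 1, every wire with Boolean value $z$ encodes $z$. In particular, the input and outputs of its final COPY do.

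Call a round *clean* if all its components are sound. An unsound component affects only one distributor or one voter. This gives two facts:

- A clean round with at least four input lanes encoding $z$ has seven output lanes encoding $z$.
- A round with one unsound component and at least five input lanes encoding $z$ has at least six output lanes encoding $z$.

*Property 1.* At least five lanes of the parallel stage receive inputs that satisfy the hypothesis. If that stage has an unsound component, then at least four lanes leave it correctly and both rounds are clean. Otherwise at least five lanes leave it correctly. In either case, the two facts give the claim.

*Property 2.* At least one round is clean. In that round, property 2 for the root of each distributor and property 1 for its other gates show that all outputs of a distributor encode one value. At least four of these seven values agree, so all voters output that value. If this is the first round, the second round preserves the value on at least six lanes.

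*Property 3.* Consider the first clean round; which round this is depends only on the variables $U$. By the proof of property 1, at least four of its input lanes encode $z$. Hence the input of each of its final COPY gates encodes $z$. By induction, the output spins of these seven gates are determined by $z$ and the variables $U$. Every later spin is a function of those spins and of further variables $U$. ∎

### B.3 The output distribution

Take $k:=\lceil\log_2\log_2(2R^2/\varepsilon)\rceil$, so that $k\ge1$ and $R\Lambda^k=R\operatorname{polylog}(R/\varepsilon)$. There are at most $2R^2$ level-$k$ gates. By (B.1), they are all sound with probability at least $1-\varepsilon$.

Condition on this event. The families of variables $U$ in different level-$k$ gates remain independent. By property 2 and reflection symmetry, the COIN gates encode independent uniform bits. By property 1, the values $z_i$ encoded at the inputs of the output COPY gates then have joint distribution $p$.

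Fix an output gate $g_k$. For $j=k,\ldots,1$, let $g_{j-1}$ be the last component on the first lane of $g_j$. Each of these is a one-output COPY. Let $o_i$ be the spin of $g_0$.

By property 3, $o_i$ is a function of $z_i$ and the variables $U$ inside $g_k$. By reflection symmetry, the probability $\eta_i$ that $o_i\ne z_i$ does not depend on $z_i$. Thus the $o_i$ are obtained from the $z_i$ by independent bit flips of rates $\eta_i$.

To bound $\eta_i$, suppose that all components of each of $g_k,\ldots,g_1$ are sound. By downward induction, the input of every $g_j$ encodes $z_i$, and so $o_i=z_i$. This event implies that $g_k$ is sound, so our conditioning can only increase its probability. By (B.1),
$$\eta_i\le\sum_{j\ge0}Q\epsilon_j\le\tfrac1{50}.$$

Finally, attach to each $o_i$ one more noisy copy at the same site, with flip probability
$$\frac{1/20-\eta_i}{1-2\eta_i}\in\Big[\tfrac1{32},\tfrac1{20}\Big].$$
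This adds one bounded coupling and makes the total flip rate exactly $1/20$. Declare these copies visible and all other spins hidden. Their positions depend only on $k$ and the output cells of the original drawing.

On an event of probability at least $1-\varepsilon$, the visible spins have conditional distribution exactly $\widetilde p$. Their unconditional distribution is therefore at least $(1-\varepsilon)\widetilde p$ pointwise, as required in the proof of Theorem 7. ∎
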